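# What the product with a Gaussian vector determines about a singular Wishart matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The product of a Wishart matrix, with $n$ degrees of freedom and a covariance matrix of rank $r$, and an independent Gaussian vector has a known stochastic representation. We study the symmetric random matrices that obey this representation for every mean of the vector. Such a matrix exists if and only if $n$ is a positive integer or $n>r-1$, which strengthens Gindikin's theorem. The joint laws of $q$ products force the matrix to be Wishart if and only if $2q\ge\min\{n+1,r\}$. For integer $n$ with $r/n\to c\in(0,\infty)$, one product already forces the standardized matrix to obey the Marchenko–Pastur law and to have the Wishart limit of the largest eigenvalue. No fixed number of products forces the Tracy–Widom law.

AMS Classification: 60B20, 60E05, 62E10, 62H10

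## 1 Introduction

Many statistics of a normal sample involve the product of a Wishart matrix and an independent normal vector. Let $A\sim\mathcal W_k(n,\Sigma)$ and $z\sim\mathcal N_k(\mu,\kappa\Sigma)$ be independent, where $\kappa>0$ and $\Sigma$ has rank $r$. Bodnar, Mazur, Muhinyuza and Parolya [2] showed that
$$
m^TAz\stackrel d=\zeta\, m^T\Sigma z+\sqrt\zeta\,\big[z^T\Sigma z\cdot m^T\Sigma m-(m^T\Sigma z)^2\big]^{1/2}z_0,\qquad m\in\mathbb R^k, \tag{1}
$$
where $\zeta\sim\chi^2_n$, $z_0\sim\mathcal N(0,1)$ and $z$ are independent. Their characteristic function and their limit theorems are derived from (1) alone. Related representations and densities are given in [1, 3, 15], and high-dimensional limits in [4].

Those results therefore extend to every symmetric random matrix that satisfies (1) for all $\mu$, and we ask how large this class is. Formula (1) makes sense for every real $n>0$. By Gindikin's theorem [6, 13] (see [11] for singular $\Sigma$), the Wishart distribution exists only for
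$$
n\in\mathcal G_r=\{1,\dots,r-1\}\cup(r-1,\infty).
$$
One might thus hope to gain both new matrices and new degrees of freedom.

The closest earlier work concerns quadratic forms. Mitra [12] showed that chi-square laws for all $x^TAx$ do not characterize the Wishart distribution. That condition is very weak: the matrix $\zeta\Sigma$ satisfies it for every $n>0$, and its spectrum is unlike that of a Wishart matrix. We are not aware of earlier results on the corresponding question for products.

We obtain four answers.

1. No new degrees of freedom are possible (Theorem 1). Equivalently, Gindikin's condition follows from the Laplace transform at matrices of rank at most two. Gindikin's theorem, applied to $2\times2$ submatrices, excludes only $n<1$.
2. For $n\in\mathcal G_r$, non-Wishart matrices satisfying (1) exist unless $n=1$ or $r\le2$. The exact number of products needed to exclude them is $\lceil\min\{n+1,r\}/2\rceil$ (Theorem 2).
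3. For integer $n$, all these matrices have nearly the Wishart spectrum. If $\|\Sigma\|$ is bounded, smooth compactly supported linear spectral statistics agree with the Wishart ones up to $O_P(1)$ (Theorem 3). If $r/n\to c\in(0,\infty)$, the standardized spectral distributions are within Wasserstein distance $O_P(\log^2n/n)$, and the largest eigenvalues have the same limit (Theorem 4).
4. In the same regime, the Tracy–Widom law can fail even if the joint law of any fixed number of products is exactly the Wishart one (Theorem 5).

Section 2 collects the tools. Section 3 contains the finite sample and the asymptotic theorems. An explicit example is given in Section 4, and Section 5 summarizes.

## 2 Preliminary results

We write $\mathbb S_d$ for the real symmetric $d\times d$ matrices and $\lambda_1(S)\ge\lambda_2(S)\ge\dots$ for the eigenvalues of $S$. We put $(x)_j=x(x+1)\cdots(x+j-1)$. Let $\Sigma=R\Lambda R^T$, where the diagonal matrix $\Lambda$ contains the $r\ge1$ positive eigenvalues and $R^TR=I_r$.

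For real $n>0$ and an integer $q\ge1$, let $\mathcal C_q(n,\Sigma)$ be the set of laws of positive semi-definite random matrices $A$ such that
$$
\mathbb E\,e^{-\operatorname{tr}(TA)}=\det(I_k+2\Sigma T)^{-n/2}\quad\text{for all }T\succeq0\text{ of rank at most }2q. \tag{2}
$$
We also write $A\in\mathcal C_q(n,\Sigma)$. The Wishart law is the one that satisfies (2) without the rank restriction. Proposition 1 shows that these are the classes described in the introduction.

**Proposition 1.** *Let $A$ be a symmetric random matrix and fix $\kappa>0$.*

*(a) $A\in\mathcal C_1(n,\Sigma)$ if and only if (1) holds for all $m,\mu\in\mathbb R^k$, with $z$ independent of $A$.*

*(b) Let $n\in\mathcal G_r$ and $W\sim\mathcal W_k(n,\Sigma)$. Then $A\in\mathcal C_q(n,\Sigma)$ if and only if*
$$
(Az_1,\dots,Az_q)\stackrel d=(Wz_1,\dots,Wz_q)
$$
*for all $\mu_1,\dots,\mu_q$, where the $z_j\sim\mathcal N_k(\mu_j,\kappa\Sigma)$ are independent of each other and of $A$ and $W$.*

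*Proof.* Condition on the Gaussian vectors. The difference of the characteristic functions of the two sides is then a bounded continuous function of these vectors. The normal location family is complete on each translate of the range of $\Sigma$. Hence each condition on products is equivalent to the same condition with arbitrary constant vectors in place of the Gaussian ones.

Every condition in the proposition gives $x^TAx\sim(x^T\Sigma x)\chi^2_n$ for all $x$. So $A\succeq0$ almost surely, and $\operatorname{tr}A$ has a finite exponential moment. Near $T=0$ we can therefore expand
$$
\mathbb E\,e^{-\operatorname{tr}(TA)}-\det(I_k+2\Sigma T)^{-n/2}=\sum_jH_j(T),
$$
where $H_j$ is a homogeneous polynomial of degree $j$. If $Y$ is the right side of (1) with $z=x$, then for small $t$
$$
\mathbb E\,e^{-tY}=\big[(1+t\,m^T\Sigma x)^2-t^2\,x^T\Sigma x\cdot m^T\Sigma m\big]^{-n/2}=\det\big(I_k+t\Sigma(xm^T+mx^T)\big)^{-n/2}.
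$$

A moment generating function that is finite near zero determines the law. The conditions on products thus say that $H_j(XV^T+VX^T)=0$ for all $j$ and all real $k\times q$ matrices $X,V$. By analyticity along rays, (2) says that $H_j(U_1U_1^T+U_2U_2^T)=0$ for all $j$ and all real $k\times q$ matrices $U_1,U_2$. Both polynomial identities extend to complex arguments. The invertible substitution $X=U_1+iU_2$, $V=(U_1-iU_2)/2$ turns one into the other. ∎

If $A\in\mathcal C_q(n,\Sigma)$, then $A$ vanishes on $\ker\Sigma$ almost surely. Passing to the *standardized matrix*
$$
A_0=\Lambda^{-1/2}R^TAR\Lambda^{-1/2}
$$
is therefore a bijection from $\mathcal C_q(n,\Sigma)$ onto $\mathcal C_q(n,I_r)$. It preserves the rank and maps the Wishart law to the Wishart law.

Our main tool is the function
$$
D_S(w)=\prod_{i=1}^d(\lambda_i(S)-w)^{-1/2},\qquad 0\preceq S\in\mathbb S_d,\quad w\in\mathbb C\setminus[0,\infty),
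$$
with principal branches. If $u$ is uniform on the unit sphere of $\mathbb R^d$, then
$$
D_S(w)=\mathbb E_u(u^TSu-w)^{-d/2}. \tag{3}
$$
For $w<0$, this classical identity is the Gaussian integral in polar coordinates. It extends to other $w$ by analyticity.

Put $a=n/2$ and $b=r/2$. Let $\gamma_t$ be a gamma variable with shape $t$ and scale one, and set
$$
F_j(w)=\mathbb E(\gamma_{a+j}-w)^{-b-j},\qquad j\ge0.
$$

**Proposition 2.** *Let $A\in\mathcal C_1(n,\Sigma)$.*

*(a) $\mathbb ED_{A/n}(w)$ and $\mathbb E|D_{A/n}(w)|^2$ are the same for all members of $\mathcal C_1(n,\Sigma)$.*

*(b) If $r\ge2$, then $D=D_{A_0/2}$ satisfies*
$$
\mathbb ED(w)=F_0(w),\qquad \mathbb E|D(w)|^2=\sum_{j\ge0}\frac{(1/2)_j}{j!}(a)_j(b)_j|F_j(w)|^2. \tag{4}
$$

*(c) If in addition $\operatorname{Im}w>0$, then $F_0(w)\ne0$ and*
$$
\mathbb E\left|\frac{D(w)}{F_0(w)}-1\right|^2\le\frac{ab}{2(\operatorname{Im}w)^2}. \tag{5}
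$$

*Proof.* (a) By (3), both moments depend only on the laws of the pairs $(u^TAu,v^TAv)$. These laws are determined by (2).

(b) Fix unit vectors $u,v\in\mathbb R^r$. Put $\xi=u^TA_0u/2$, $\xi'=v^TA_0v/2$ and $\rho=(u^Tv)^2$. By (2),
$$
\mathbb E\,e^{-s\xi-s'\xi'}=[(1+s)(1+s')-\rho ss']^{-a}.
$$
This is Kibble's bivariate gamma law [10], and we recall its Laguerre expansion. The Laguerre polynomials $L_j=L_j^{(a-1)}$ have generating function $g(t,x)=(1-t)^{-a}e^{-xt/(1-t)}$. The last display gives $\mathbb E\,g(t,\xi)g(t',\xi')=(1-\rho tt')^{-a}$, so
$$
\mathbb E\,L_j(\xi)L_l(\xi')=\delta_{jl}\,\rho^j(a)_j/j!.
$$

Let $c_j$ be the coefficients of the bounded function $f(x)=(x-w)^{-b}$ in the orthonormal Laguerre basis. Then $\mathbb Ef(\xi)\overline{f(\xi')}=\sum_j|c_j|^2\rho^j$. Rodrigues' formula gives $\mathbb Ef(\gamma_a)L_j(\gamma_a)=(a)_j(b)_jF_j/j!$. Hence
$$
|c_j|^2=\frac{(b)_j}{j!}|\psi_j|^2,\qquad\text{where }\psi_j=\sqrt{(a)_j(b)_j}\,F_j(w).
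$$
For independent uniform $u,v$ we have $\mathbb E\rho^j=(1/2)_j/(b)_j$. Averaging over $u,v$ and using (3) proves (4).

(c) Since $b\ge1$, we have $\sum|\psi_j|^2\le\sum|c_j|^2<\infty$. Let $\tilde F_j=\mathbb E(\gamma_{a+j+1}-w)^{-b-j}$. The identities
$$
\mathbb Eh(\gamma_{t+1})-\mathbb Eh(\gamma_t)=\mathbb Eh'(\gamma_{t+1}),\qquad \mathbb E\gamma_th(\gamma_t)=t\,\mathbb Eh(\gamma_{t+1})
$$
give $\tilde F_j=F_j-(b+j)F_{j+1}$ and $\tilde F_j=(a+j+1)\tilde F_{j+1}-wF_{j+1}$. Eliminating $\tilde F$ and writing $\alpha_j=\sqrt{(a+j)(b+j)}$, we obtain
$$
(a+b+2j-1-w)\psi_j=\alpha_{j-1}\psi_{j-1}+\alpha_j\psi_{j+1},\qquad j\ge1.
$$
As is usual for Jacobi matrices, we multiply by $\bar\psi_j$, sum over $j\le N$ and take imaginary parts:
$$
\operatorname{Im}w\sum_{j=1}^N|\psi_j|^2\le\alpha_0|\psi_0\psi_1|+\alpha_N|\psi_N\psi_{N+1}|.
$$
The last term tends to zero along a subsequence, because $\alpha_N=O(N)$ and $\sum|\psi_N\psi_{N+1}|<\infty$. Since $|\psi_1|^2\le\sum_{j\ge1}|\psi_j|^2$, it follows that
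$$
\sum_{j\ge1}|\psi_j|^2\le ab\,|F_0(w)|^2/(\operatorname{Im}w)^2 .
$$
If $F_0(w)=0$, then (4) would give $D(w)=0$ almost surely, which is impossible. Now (5) follows from (4), since $(1/2)_j/j!\le1/2$ for $j\ge1$. ∎

The next proposition turns a second moment bound into a two-sided bound on the logarithm.

**Proposition 3.** *Let $Q_n$ be random functions that are analytic and zero-free on the upper half-plane. Assume that each realization is bounded on $\{\operatorname{Im}w\ge y\}$ for every $y>0$. Assume also that*
$$
\mathbb E|Q_n(w)-1|^2\le v(\operatorname{Im}w),
$$
*where $v$ is finite, independent of $n$, and decreases to zero. Then, for fixed $B>0$ and deterministic $g_n\ge0$,*
$$
\int_0^1\!\!\int_{-B}^B\big|\log|Q_n(x+iy)|\big|\,g_n(y)\,dx\,dy=O_P\Big(\int_0^1g_n(y)\log(2+v(y))\,dy\Big).
$$

*Proof.* Fix $y_0\ge2$. The event $\mathcal E=\{|Q_n(iy_0)|\ge1/2\}$ has probability at least $1-4v(y_0)$. For $0<y\le1$, let $p_y$ be the centered Cauchy density with scale $y_0-y$. Jensen's inequality for bounded analytic functions on a half-plane states that
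$$
\int\log|Q_n(x+iy)|\,p_y(x)\,dx\ge\log|Q_n(iy_0)|.
$$
Moreover,
$$
\big|\log|Q|\big|=2\log^+|Q|-\log|Q|\le\log(3+2|Q-1|^2)-\log|Q|.
$$
By concavity of the logarithm,
$$
\mathbb E\Big[1_{\mathcal E}\int\big|\log|Q_n(x+iy)|\big|\,p_y(x)\,dx\Big]\le\log(6+4v(y))\le3\log(2+v(y)).
$$
On $[-B,B]$, the density $p_y$ is bounded below by a positive constant depending only on $B$ and $y_0$. Integrate against $g_n$ and apply Markov's inequality. Taking $y_0$ large makes $P(\mathcal E^c)$ arbitrarily small. ∎

Finally, we need a perturbation that products cannot detect. Applying a differential operator to a bump function is a standard source of counterexamples of Cramér–Wold type; see [5]. The additional point here is that the perturbation moves the largest eigenvalue. Let $\mathcal U_d=\{Y\in\mathbb S_d:0\prec Y\prec I_d\}$.

**Proposition 4.** *For $d\ge3$ there is a smooth function $\omega$, with compact support in $\mathcal U_d$ and $|\omega|\le1$, such that*
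$$
\int e^{-\operatorname{tr}(TY)}\omega(Y)\,dY=0\ \text{ for all singular }T\in\mathbb S_d,\qquad\text{and}\qquad\int\lambda_1(Y)\,\omega(Y)\,dY>0 .
$$

*Proof.* Let $\partial$ be the symmetric matrix of operators with diagonal entries $\partial/\partial y_{ii}$ and off-diagonal entries $\frac12\partial/\partial y_{ij}$. Then
$$
\det(\partial)\,e^{-\operatorname{tr}(TY)}=\det(-T)\,e^{-\operatorname{tr}(TY)}.
$$
By integration by parts, $\det(\partial)\varphi$ has the first property for every $\varphi\in C_c^\infty(\mathcal U_d)$.

Let $Y_0=\operatorname{diag}(y_1,\dots,y_d)$ with $1>y_1>\dots>y_d>0$. The function $\lambda_1$ is analytic near $Y_0$. We claim that $\det(\partial)\lambda_1\ne0$ at $Y_0$. To see this, expand $\det(\partial)$ over permutations.

A permutation with several cycles involves only entries in the diagonal blocks defined by its cycles. On such block-diagonal matrices near $Y_0$, the function $\lambda_1$ depends only on the block containing the index $1$. So this permutation contributes zero.

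A $d$-cycle involves $d$ distinct off-diagonal entries $t_1,\dots,t_d$. If only these vary, then modulo terms divisible by some $t_i^2$,
$$
\det(xI_d-Y)\equiv\prod_j(x-y_j)-2t_1\cdots t_d,\qquad\text{so}\qquad\lambda_1(Y)\equiv y_1+\frac{2t_1\cdots t_d}{\prod_{j\ge2}(y_1-y_j)} .
$$
All $d$-cycles have the same sign, so they give the same non-zero contribution. This proves the claim.

Take a non-zero $\varphi\ge0$ supported close to $Y_0$. A suitable multiple of $\det(\partial)\varphi$ has all the required properties. ∎

## 3 Main results

### 3.1 Finite sample results

We first show that (1) cannot be extended to new degrees of freedom, even by leaving the Wishart family.

**Theorem 1.** *Let $n>0$. The class $\mathcal C_1(n,\Sigma)$ is non-empty if and only if $n\in\mathcal G_r$. Moreover, if $n<r-1$, every $A\in\mathcal C_1(n,\Sigma)$ has rank at least $n$ almost surely, and*
$$
P(\operatorname{rank}A=n)\ge\pi_{n,r}:=\frac{\Gamma(\frac{r-n}2)\,\Gamma(\frac{r-1}2)}{\Gamma(\frac{r-n-1}2)\,\Gamma(\frac r2)}>0. \tag{6}
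$$

*Proof.* For $n\in\mathcal G_r$ the class contains the Wishart law. It remains to prove the rank statement for real $n<r-1$, because (6) forces $n$ to be an integer.

Let $N=\operatorname{rank}A$. For $s>0$ put
$$
Y_s=s^{b-a}D_{A_0/2}(-s)=s^{(N-n)/2}\prod_{i\le N}\big(\lambda_i(A_0)/2+s\big)^{-1/2}.
$$
As $s\downarrow0$, this converges to a limit $Y$, which is zero if $N>n$ and infinite if $N<n$. At the same time,
$$
s^{b-a}F_j(-s)=\frac1{\Gamma(a+j)}\int_0^\infty\frac{y^{a+j-1}e^{-sy}}{(1+y)^{b+j}}\,dy\ \uparrow\ \frac{\theta}{(b)_j},\qquad\theta=\frac{\Gamma(b-a)}{\Gamma(b)} .
$$
By (4), $\mathbb EY_s\to\theta$ and
$$
\mathbb EY_s^2\le\theta^2\sum_{j\ge0}\frac{(1/2)_j(a)_j}{j!\,(b)_j}=\frac{\theta^2}{\pi_{n,r}}.
$$
The last step is Gauss's summation theorem. Its condition $b-a>1/2$ is exactly $n<r-1$.

Fatou's lemma gives $\mathbb EY^2\le\theta^2/\pi_{n,r}$, so $N\ge n$ almost surely. Uniform integrability gives $\mathbb EY=\theta$. By the Cauchy–Schwarz inequality, $\theta^2\le P(N=n)\,\mathbb EY^2$, and (6) follows. ∎

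Next we determine when non-Wishart members exist.

**Theorem 2.** *Let $n\in\mathcal G_r$. The Wishart law is the only member of $\mathcal C_q(n,\Sigma)$ if and only if*
$$
2q\ge\min\{n+1,r\}.
$$
*If $2q\le n\le r-1$, some member has rank greater than $n$ with positive probability.*

*Proof.* We may assume that $\Sigma=I_r$.

*Uniqueness.* If $2q\ge r$, then (2) gives the whole Laplace transform. Otherwise $n+1\le2q<r$, so $n$ is an integer. By (2), $MAM^T$ is Wishart with $n$ degrees of freedom and covariance $MM^T$ whenever $M$ has at most $n+1$ rows. In particular, all principal minors of $A$ of order $n+1$ vanish, and $\operatorname{rank}A\le n$ almost surely.

Write $A=XX^T$ with $X$ of size $r\times n$. After multiplying $X$ on the right by an independent Haar orthogonal matrix, we may assume that its law is right-invariant. Let $G$ be an $r\times n$ standard Gaussian matrix, and let $M$ be any $n\times r$ matrix. Both $MX$ and $MG$ are right-invariant, and $MXX^TM^T\stackrel d=MGG^TM^T$. By polar decomposition, $MX\stackrel d=MG$. Hence $\operatorname{tr}(MX)\stackrel d=\operatorname{tr}(MG)$ for every $M$. The Cramér–Wold theorem gives $X\stackrel d=G$.

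*Non-uniqueness when $n>r-1$ and $2q<r$.* The Wishart density is continuous and positive on $\mathcal U_r$. Adding a small multiple of the function $\omega$ of Proposition 4, with $d=r$, gives a different probability density that satisfies (2).

*Non-uniqueness when $2q\le n\le r-1$.* Let $e_j$ denote the $j$th elementary symmetric function of the eigenvalues. For $T\succeq0$ of rank at most $n$, put $K=(I_r+T)^{-1}$. Then $K-I_r$ has rank at most $n$, so
$$
\det K=\sum_{j=0}^ne_j(K-I_r)=\sum_{j=0}^n\beta_je_j(K), \tag{7}
$$
where the constants $\beta_j$ depend only on $n$ and $r$. Define the polynomial
$$
\Pi(V)=\sum_{j=0}^n\beta_j\,2^j\,\frac{(n-j)!}{n!}\,e_j(V).
$$
We use two standard facts. First,
$$
e^{-\operatorname{tr}(TV)}\,\mathcal W_r(n,I_r/2)(dV)=(\det K)^{n/2}\,\mathcal W_r(n,K/2)(dV).
$$
Second, summing the expected principal minors shows that $e_j$ has mean $2^{-j}\frac{n!}{(n-j)!}e_j(K)$ under $\mathcal W_r(n,K/2)$.

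By (7), the signed measure $\Pi\cdot\mathcal W_r(n,I_r/2)$ therefore has Laplace transform $(\det K)^{n/2+1}$ at $T$. So does $\mathcal W_r(n+2,I_r/2)$. Consequently
$$
\nu=\mathcal W_r(n,I_r)-\varepsilon\,\Pi\cdot\mathcal W_r(n,I_r/2)+\varepsilon\,\mathcal W_r(n+2,I_r/2) \tag{8}
$$
has total mass one and satisfies (2). With respect to $\mathcal W_r(n,I_r)$, the first two terms together have density
$$
1-\varepsilon\,2^{nr/2}\,\Pi(V)\,e^{-\operatorname{tr}V/2}.
$$
For small $\varepsilon>0$, this is non-negative for all $V\succeq0$. Thus $\nu$ is a probability law, and under it the rank exceeds $n$ with probability $\varepsilon$. ∎

### 3.2 The spectrum under the double asymptotic regime

From now on $n\to\infty$ through the integers, and $k$, $r$, $\Sigma$ and $A$ depend on $n$. We compare $A$ with $W\sim\mathcal W_k(n,\Sigma)$, whose standardized version is $W_0$. The dependence between $A$ and $W$ is arbitrary. The letter $C$ denotes constants independent of $n$.

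We use Green's formula: for $\Phi\in C_c^2(\mathbb C)$ and $w=x+iy$,
$$
\Phi(t)=\frac1{2\pi}\iint\Delta\Phi(w)\log|t-w|\,dx\,dy. \tag{9}
$$
Fix a smooth even function $\chi$, supported in $[-1,1]$ and equal to one near zero.

The first result needs no relation between $n$, $r$ and $k$.

**Theorem 3.** *Let $A\in\mathcal C_1(n,\Sigma)$, and let $\lambda_1(\Sigma)\le C_0$ for all $n$. Then, for every $f\in C_c^4(\mathbb R)$,*
$$
\operatorname{tr}f(A/n)-\operatorname{tr}f(W/n)=O_P(1).
$$

*Proof.* For $\operatorname{Im}w=y>0$ we have $w^2\notin[0,\infty)$. Put
$$
\ell_A(w)=-\tfrac12\sum_i\log\big(\lambda_i(A/n)-w^2\big),\qquad Q_A=\exp(\ell_A-\mathbb E\ell_W),
$$
and define $\ell_W$ and $Q_W$ by replacing $A$ with $W$. For real $s$,
$$
\Big|\frac s{s^2-w^2}\Big|=\frac12\Big|\frac1{s-w}+\frac1{s+w}\Big|\le\frac1y. \tag{10}
$$
Integrating in $s$ gives $|\ell_A(w)+\frac k2\log(-w^2)|\le y^{-1}\sum_i\lambda_i(A/n)^{1/2}$. So $Q_A$ and $Q_W$ have the boundedness required in Proposition 3.

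By Proposition 2(a), $\mathbb E|Q_A-1|^2=\mathbb E|Q_W-1|^2$. We bound the right side by Gaussian concentration, as in [9]. Write $W/n=XX^T$, where $X=\Sigma^{1/2}G/\sqrt n$ and $G$ is a $k\times n$ standard Gaussian matrix. The gradient of $\ell_W(w)$ in $G$ is
$$
-n^{-1/2}\Sigma^{1/2}(XX^T-w^2I_k)^{-1}X.
$$
Since $X$ has at most $n$ non-zero singular values, (10) bounds the squared Frobenius norm of this gradient by $C_0/y^2$.

Hence $\eta=\ell_W-\mathbb E\ell_W$ satisfies $\mathbb E|\eta|^4\le Cy^{-4}$ and $\mathbb Ee^{4\operatorname{Re}\eta}\le e^{8C_0/y^2}$. The inequality $|e^\eta-1|\le|\eta|\max\{1,e^{\operatorname{Re}\eta}\}$ now shows that Proposition 3 applies to $Q_A$ and $Q_W$ with
$$
v(y)=Cy^{-2}e^{4C_0/y^2}.
$$

Put $h(x)=f(x^2)$ and $\Phi(x+iy)=\chi(y)\big(h(x)-y^2h''(x)/2\big)$. Then $|\Delta\Phi|\le Cy^2$. Apply (9) at the positive and negative square roots of all eigenvalues of $A/n$ and $W/n$, and use the symmetry in $y$. For some fixed $B$, this gives
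$$
|\operatorname{tr}f(A/n)-\operatorname{tr}f(W/n)|\le C\int_0^1\!\!\int_{-B}^By^2\,\big|\log|Q_A|-\log|Q_W|\big|\,dx\,dy.
$$
The function $y^2\log(2+v(y))$ is bounded on $(0,1]$, so Proposition 3 completes the proof. ∎

For the standardized matrix, (5) gives a uniform result with no assumption on the eigenvalues of $\Sigma$. Let $\mathrm{MP}_c$ be the Marchenko–Pastur law with mean one and ratio $c$.

**Theorem 4.** *Let $A\in\mathcal C_1(n,\Sigma)$ and $r/n\to c\in(0,\infty)$. Then*
$$
\frac1r\sum_{i=1}^r\big|\lambda_i(A_0/n)-\lambda_i(W_0/n)\big|=O_P\Big(\frac{\log^2n}n\Big). \tag{11}
$$
*In probability, the spectral distribution of $A_0/n$ converges weakly to $\mathrm{MP}_c$, and $\lambda_1(A_0/n)\to(1+\sqrt c)^2$.*

*Proof. Step 1: Lipschitz test functions.* Put $Q_A(w)=D_{A_0/2}(aw)/F_0(aw)$, and define $Q_W$ likewise. Then $Q_A/Q_W=D_{A_0/n}/D_{W_0/n}$.

On $\{\operatorname{Im}w\ge y\}$ we have $|w/(\gamma_a-w)|\le1+\gamma_a/y$. By dominated convergence, $(-w)^bF_0(w)\to1$ as $|w|\to\infty$ in this half-plane. So $Q_A$ and $Q_W$ tend to one there and are bounded. By (5), Proposition 3 applies to both with $v(y)=C/y^2$.

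Fix $B>0$, and let $f$ be 1-Lipschitz with support in $[-B,B]$. Choose a smooth probability density $\phi$ supported in $[-1,1]$, and put $f_\tau(x)=\int f(x-\tau t)\phi(t)\,dt$. Then
$$
|f_\tau-f|\le\tau,\qquad|\partial_\tau f_\tau|\le1,\qquad|\partial_x^2f_\tau|+|\partial_\tau^2f_\tau|\le C/\tau .
$$
Let $\tau(y)=(y^2+n^{-2})^{1/2}$ and $\Phi(x+iy)=\chi(y)f_{\tau(y)}(x)$. Since $|\tau'|\le1$ and $|\tau''|\le1/\tau$, we have $|\Delta\Phi|\le C/\tau(y)$, uniformly in $f$. On the real line, $|\Phi-f|\le1/n$. Now (9) and Proposition 3 give
$$
\sup_f\big|\operatorname{tr}f(A_0/n)-\operatorname{tr}f(W_0/n)\big|\le\frac{2r}n+O_P\Big(\int_0^1\frac{\log(2+C/y^2)}{\tau(y)}\,dy\Big)=O_P(\log^2n). \tag{12}
$$
Together with the Marchenko–Pastur theorem for $W_0$, this proves the weak convergence.

*Step 2: the largest eigenvalue.* Following an idea of Guionnet and Husson [7], we compare a spherical integral with its expectation. Fix $\lambda>(1+\sqrt c)^2$. The function
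$$
\Psi(s)=\frac1s+\frac1{1-cs}
$$
is convex on $(0,1/c)$, tends to infinity at both ends, and has minimum $(1+\sqrt c)^2$. Let $s_-<s_+$ be the roots of $\Psi(s)=\lambda$. For $S\in\mathbb S_r$ put
$$
I(S)=\mathbb E_u\exp(rs_+u^TSu/2).
$$

The law $\mathrm{MP}_c$ has $R$-transform $1/(1-cs)$, and $s_-=\int(\lambda-x)^{-1}\mathrm{MP}_c(dx)$. Theorems 1.2 and 1.6 of Guionnet and Maïda [8] therefore give the following. Suppose deterministic matrices $S_r$ have limiting spectral distribution $\mathrm{MP}_c$, largest eigenvalue $\lambda$ and smallest eigenvalue zero. Then $\frac2r\log I(S_r)\to J(s_+)$, where
$$
J(s)=s\lambda-1-\log s-\int\log(\lambda-x)\,\mathrm{MP}_c(dx),\qquad J(s_-)=\int_0^{s_-}\frac{ds}{1-cs}.
$$

By Step 1, there are $\varepsilon_n\to0$ such that, with probability tending to one, the spectral distribution of $A_0/n$ is within Lévy distance $\varepsilon_n$ of $\mathrm{MP}_c$. Let $\mathcal B_n$ be the set of $S\succeq0$ that have this property and satisfy $\lambda_1(S)\ge\lambda$. Truncating the eigenvalues at $\lambda$ and replacing the smallest by zero can only decrease $I(S)$. Hence
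$$
\liminf_n\frac2r\log\inf_{S\in\mathcal B_n}I(S)\ge J(s_+).
$$
On the other hand, $u^TA_0u\sim\chi^2_n$ for every unit vector $u$. Therefore
$$
\frac2r\log\mathbb EI(A_0/n)\to\int_0^{s_+}\frac{ds}{1-cs}=J(s_+)-\int_{s_-}^{s_+}(\lambda-\Psi(s))\,ds<J(s_+).
$$
Markov's inequality gives $P(A_0/n\in\mathcal B_n)\to0$, so $P(\lambda_1(A_0/n)\ge\lambda)\to0$. The matching lower bound follows from the weak convergence.

*Step 3: conclusion.* By Kantorovich duality, the sum in (11) is the supremum of $\operatorname{tr}f(A_0/n)-\operatorname{tr}f(W_0/n)$ over 1-Lipschitz $f$ with $f(0)=0$. By Step 2, both spectra lie in $[0,\lambda]$ with probability tending to one. On that event, $f$ can be taken to have support in $[0,2\lambda]$. So (12) proves (11). ∎

The order in Theorem 3 is optimal, and the order in (11) is optimal up to the logarithmic factor. Indeed, take $\Sigma=I_r$ with $r/n\to c>0$, and let $A$ and $W$ be independent Wishart matrices. Their rescaled spectra are bounded with probability tending to one, and $\operatorname{tr}(A-W)/n$ converges in distribution to $\mathcal N(0,4c)$.

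We now show that the agreement does not extend to the fluctuations of the largest eigenvalue. Put
$$
\vartheta_n=(\sqrt n+\sqrt r)^2,\qquad\sigma_n=(\sqrt n+\sqrt r)^{4/3}(nr)^{-1/6}.
$$
By [14, Theorem 1.4 and Proposition 3.5], the pair $\big((\lambda_i(W_0)-\vartheta_n)/\sigma_n\big)_{i=1,2}$ converges in distribution, and the two limiting coordinates are almost surely distinct. The first has the real Tracy–Widom distribution function $F_{\rm TW}$, which is continuous and strictly increasing.

**Theorem 5.** *Fix $q\ge1$ and let $r/n\to c\in(0,\infty)$. For all large $n$ there is $A\in\mathcal C_q(n,\Sigma)$ such that:*

*(a) the density of $A$ with respect to $\mathcal W_k(n,\Sigma)$ lies between $1/2$ and $3/2$;*

*(b) no deterministic centering and positive scaling make $\lambda_1(A_0)$ converge in distribution to $F_{\rm TW}$, even along a subsequence.*

*Proof.* We may assume that $\Sigma=I_r$. Let $d=2q+1$, and take $n$ so large that $N=\min\{n,r\}>d$. The positive constants $c_1,c_2,c_3$ below depend only on $d$.

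*Step 1: the conditional law of the top eigenvalues.* Write $\lambda_i=\lambda_i(W)$ and $\Theta=\operatorname{diag}(\lambda_{d+1},\dots,\lambda_r)$. Given $\Theta$, the ordered vector $(\lambda_1,\dots,\lambda_d)$ has density proportional to $\prod_{i<j\le d}(\lambda_i-\lambda_j)\prod_{i\le d}h(\lambda_i)$, where
$$
h(x)=x^{(|n-r|-1)/2}e^{-x/2}\prod_{j=d+1}^N(x-\lambda_j)\,1_{\{x>\lambda_{d+1}\}} .
$$
This function is continuous and vanishes at infinity. It is log-concave, since $(\log h)''\le\frac1{2x^2}-\frac1{(x-\lambda_{d+1})^2}<0$ wherever $h>0$.

Let $[\alpha,\alpha+s]=\{h\ge e^{-1}\max h\}$ and $\tilde h(t)=h(\alpha+st)/\max h$. Log-concavity gives
$$
e^{-1}1_{[0,1]}(t)\le\tilde h(t)\le e^{1-|t|}.
$$
Given $\Theta$, let $Y\in\mathbb S_d$ have Lebesgue density $p(Y)$ proportional to $\prod_i\tilde h(\lambda_i(Y))$. Then
$$
c_1\,1_{\mathcal U_d}(Y)\le p(Y)\le c_2\exp\Big(-\sum_i|\lambda_i(Y)|\Big). \tag{13}
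$$
The Vandermonde factor is the Jacobian of the spectral decomposition of $Y$. Hence, for an independent Haar orthogonal matrix $O$, we can realize $W$ as
$$
O\begin{pmatrix}\alpha I_d+sY&0\\0&\Theta\end{pmatrix}O^T. \tag{14}
$$

*Step 2: the interval $[\alpha,\alpha+s]$ is on the Tracy–Widom scale.* Put $\alpha'=(\alpha-\vartheta_n)/\sigma_n$ and $s'=s/\sigma_n$, so that
$$
\xi_W:=(\lambda_1-\vartheta_n)/\sigma_n=\alpha'+s'\lambda_1(Y).
$$
By (13), $\lambda_1(Y)$ lies in each of $[0,1/3]$ and $[2/3,1]$ with conditional probability at least $c_3$. If $\max\{|\alpha'|,|\alpha'+s'|\}>B$, then $|\alpha'+s't|>B/3$ throughout one of these two intervals. Thus
$$
P\big(\max\{|\alpha'|,|\alpha'+s'|\}>B\big)\le c_3^{-1}P(|\xi_W|>B/3).
$$
Also,
$$
P(s'<1/B)\le P\big((\lambda_1-\lambda_2)/\sigma_n<B^{-1/2}\big)+P\big(\lambda_1(Y)-\lambda_2(Y)>B^{1/2}\big).
$$
By the quoted limit theorem and (13), we can fix $B$ such that the event
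$$
\mathcal E=\big\{[\alpha',\alpha'+s']\subset[-B,B],\ s'\ge1/B\big\}
$$
has probability at least $1/2$ for all large $n$. This event depends only on $\Theta$.

*Step 3: the perturbation.* Define $A$ by (14), with the conditional density $p$ replaced by $p+\frac{c_1}2\,1_{\mathcal E}\,\omega$, where $\omega$ comes from Proposition 4. Since $\int\omega=0$, (13) shows that this is a probability density between $p/2$ and $3p/2$. This proves (a).

Let $T\succeq0$ have rank at most $2q$. Given $O$ and $\Theta$, the trace $\operatorname{tr}(TA)$ equals a constant plus $\operatorname{tr}(sT'Y)$, where $T'$ is the upper left $d\times d$ block of $O^TTO$. This block is singular, because $d>2q$. By Proposition 4, the perturbation does not change $\mathbb Ee^{-\operatorname{tr}(TA)}$. Hence $A\in\mathcal C_q(n,I_r)$.

*Step 4: the largest eigenvalue.* Let $\xi_A=(\lambda_1(A)-\vartheta_n)/\sigma_n$. The laws of $\xi_A$ and $\xi_W$ differ by a signed measure of total mass zero supported in $[-B,B]$. Its first moment is
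$$
\frac{c_1}2\,\mathbb E[s'1_{\mathcal E}]\int\lambda_1(Y)\omega(Y)\,dY\ge\delta,
$$
where $\delta>0$ does not depend on $n$. So the sequence $\xi_A$ is tight. Each of its subsequential limits has a distribution function $F$ with
$$
F=F_{\rm TW}\ \text{ outside }[-B,B],\qquad\int_{-B}^B(F_{\rm TW}-F)\,dx\ge\delta. \tag{15}
$$

Suppose some normalization of $\lambda_1(A)$ converged to $F_{\rm TW}$ along a subsequence. By the convergence of types theorem, one such limit would have the form $F(x)=F_{\rm TW}(t_1x+t_0)$ with $t_1>0$. Strict monotonicity and the first part of (15) force $t_1=1$ and $t_0=0$. This contradicts the second part of (15), and (b) follows. ∎

## 4 Finite sample illustration

The smallest case with a non-Wishart solution of (1) is $n=2$, $r=3$. Here (7) reads $\det K=1-e_1(K)+e_2(K)$, so
$$
\Pi(V)=1-\operatorname{tr}V+2e_2(V).
$$
If $V\succeq0$ has rank two and trace $t$, then $e_2(V)\le t^2/4$. Hence
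$$
\Pi(V)e^{-t/2}\le(1-t+t^2/2)e^{-t/2}\le1.
$$
For the last inequality, note that the middle expression equals one at $t=0$. Its only local maximum on $(0,\infty)$ is at $t=3+\sqrt3$, where it is below $0.71$.

We may therefore take $\varepsilon=1/8$ in (8), which gives the probability law
$$
\nu(dV)=\Big[1-\big(1-\operatorname{tr}V+2e_2(V)\big)e^{-\operatorname{tr}V/2}\Big]\,\mathcal W_3(2,I_3)(dV)+\tfrac18\,\mathcal W_3(4,I_3/2)(dV).
$$
A matrix $A\sim\nu$ is invertible with probability $1/8$, whereas $W\sim\mathcal W_3(2,I_3)$ is always singular. Nevertheless, $Ax\stackrel d=Wx$ for every $x\in\mathbb R^3$.

## 5 Summary

For admissible $n$, the representation (1) holds for some non-Wishart matrices unless $n=1$ or $r\le2$. No symmetric random matrix satisfies it for all means when $n$ lies outside the Gindikin set. For integer $n$ and $r/n\to c\in(0,\infty)$, it determines the limiting spectral distribution and the limit of the largest eigenvalue of the standardized matrix. The Tracy–Widom law is not determined by any fixed number of products.

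Two questions remain open. We do not know whether the factor $\log^2n$ in (11) can be reduced. We also do not know how fast $q$ must grow with $n$ for the Tracy–Widom law to be forced.
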